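\documentclass[12pt]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\cK{\mathcal{K}}
\def\cY{\mathcal{Y}}
\def\TV{d_{\mathrm{TV}}}
\def\eps{\varepsilon}
\def\hf{\hat f}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Inverting a rejection sampler:\\ Gaussian mixtures under unknown truncation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how to recover the proposal distribution of a rejection sampler from its accepted draws when the acceptance rule is partly or wholly unknown. The proposal is a mixture of $k$ Gaussians in $d$ dimensions, with arbitrary means, arbitrary nonsingular covariances and no separation. Each component is assumed to be chosen and accepted with probability at least $\alpha$. A draw is kept if it survives a selection step that we can simulate and also falls in an unknown set $S$. Our method seeks the lowest envelope from which rejection could have produced the low-order moments of the data. Fix $k$, $\alpha$ and $r$. If $S$ is defined by one polynomial inequality of degree at most $r$, we recover the untruncated mixture, and the law of the rejected proposals, to total variation error $\eps$ in time polynomial in $d$ and $1/\eps$. If $S$ is a Boolean combination of a fixed number of such inequalities, we recover the mixture in time polynomial in $d$ for each fixed $\eps$. To our knowledge these are the first polynomial-time guarantees for high-dimensional mixtures under unknown truncation. The exponents are not explicit.
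\end{abstract}

\section{Introduction}

Many datasets are the output of a rejection sampler. A draw is made from a population, a rule decides whether to keep it, and only the kept draws reach the statistician. Rao, Lin and Dunson (2016) showed that such data become easier to analyse once the discarded draws are put back, and built a Gibbs sampler on this observation. Their first example is flow cytometry. The population is a mixture of Gaussians, measurements outside a box are lost, and the aim is to find the clusters of the original population.

Two difficulties remain. The rejected proposals are simulated by running the rule, so the rule must be known, although Rao et al.\ remark that in practice it often reflects an operator's judgement. Also, their convergence bound deteriorates exponentially with the number of observations, so it does not show that the population can be found in feasible time. We therefore ask whether the proposal can be computed from the accepted draws, in polynomial time, without knowledge of the rule.

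Some restriction on the rule is necessary, even for one Gaussian (Daskalakis et al., 2018). For one Gaussian, polynomial time was achieved for an unknown half-space by Lee, Mehrotra and Zampetakis (2024), and for an unknown set with algebraic boundary in a recent preprint (arXiv:2612.08812). For high-dimensional mixtures we know of no such result, even with two components and a half-space.

We give a polynomial-time algorithm for any fixed number of Gaussian components, each contributing at least a fixed share of the proposals that are accepted. The unknown part of the rule may be any polynomial inequality of bounded degree, and the known part is arbitrary. The starting point is that the suitably scaled proposal density lies above the density of the data, and touches it wherever acceptance is certain. We look for the lowest function with the first property. A relaxation in terms of moments makes this a convex problem. Our main technical result is that moments of a fixed order suffice, whatever the dimension and however small the required error.

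\section{Rejection sampling with an unknown rule}

We identify distributions with their densities, and all Gaussians are nonsingular. Proposals come from $P=\sum_{j=1}^k w_jN_j$, where the $N_j$ are Gaussians on $\R^d$. A proposal $y$ is accepted with probability
\[
a(y)=s(y)\,1_S(y).
\]
The measurable function $s:\R^d\to[0,1]$ is the known part of the rule. We need only be able to toss a coin with success probability $s(y)$ at a point $y$ of our choice. The set $S$ is unknown and cannot be queried. When $s\equiv1$, we have nothing but the observations. We assume throughout that
\begin{equation}\label{eq:mass}
w_j\int aN_j\ge\alpha>0\qquad(j=1,\dots,k).
\end{equation}
Some such condition is needed, since a component that is never accepted leaves no trace.

Let $Z=\int aP$ and $F=P/Z$. The observations are independent with density
\[
\pi=aF .
\]
We call $F$ the envelope. It satisfies $1\le\int F\le1/\alpha$ and $F\ge\alpha N_j$ for every $j$.

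To describe the sets we can handle, let $X,Y$ be independent draws from a Gaussian $G$ with mean $\mu$. The \emph{$G$-ellipse} is the random curve
\[
X_t=\mu+(X-\mu)\cos t+(Y-\mu)\sin t .
\]
It is stationary, and $X_t$ and $X_{t+\pi/2}$ are independent with law $G$. Call $S$ \emph{$\Gamma$-regular} if
\[
\Pr\{1_S(X_t)\ne1_S(X_0)\}\le\Gamma|t|\qquad\text{for every $G$ and $t$.}
\]
Any Boolean combination of polynomial inequalities whose degrees sum to $r$ is $r$-regular. This is the argument of Kane (2011): the nonzero polynomials involved have at most $2r$ zeros on almost every ellipse, and by stationarity the expected number in $[0,t]$ is at most $rt$.

Running times count observations, coin tosses and operations on real numbers. Linear algebra, elementary functions and normal variates are treated as exact, and we do not track bit lengths. The letter $C$ denotes constants that do not depend on $d$.

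\section{Inference}

\subsection{Fitting the lowest envelope}

Suppose we have reference Gaussians $G_1,\dots,G_L$, and put $M=L^{-1}\sum_lG_l$. Write $\|u\|_{p,G}=(\int|u|^pG)^{1/p}$, and $\|f\|_1=\int|f|$. For $g\in L^2(G)$, let $g_n$ be the part of degree $n$ in its Hermite expansion, and set
\[
g_{\le m}=\sum_{n\le m}g_n,\qquad |g|_{G,z}^2=\sum_nz^n\|g_n\|_{2,G}^2 .
\]
Our candidate envelopes form the convex set
\[
\cK(m,z)=\Big\{\sum_{l}\sum_ig_{li}^2\,G_l:\ g_{li}\text{ polynomials of degree}\le m,\ \sum_{l,i}|g_{li}|^2_{G_l,z}\le2/\alpha\Big\}.
\]
We compare a candidate with the data through test functions
\[
\tau=\sum_l(G_l/M)\,q_l,\qquad |\tau|^2=\sum_l\|q_l\|_{2,G_l}^2,
\]
indexed by polynomials $q_l$ of degree at most $D$. Let $W$ be the vector of all products of $G_l/M$ with an orthonormal Hermite polynomial for $G_l$ of degree at most $D$. Then $\tau$ is the inner product of $W$ with a vector of length $|\tau|$. For $f\ge0$ define the violation and the height
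\[
V(f)=\sup_{|\tau|\le1}\Big(\int\pi\tau-\int sf\tau_+\Big),\qquad H(f)=\int\pi f/M .
\]
The first is convex in $f$ and the second is linear. Neither refers to $S$ except through the law of the observations.

\begin{proposition}\label{prop:V}
We have $V(f)=\inf_\varrho\big|\int(\pi-s\varrho f)W\big|$, where $\varrho$ ranges over all acceptance rules $\R^d\to[0,1]$. In particular $V(F)=0$. If $|\tau|\le1$, with $\tau\ge0$ on $S$ and $\tau\le0$ off $S$, then $\int a(F-f)\tau\le V(f)$.
\end{proposition}

Thus $V(f)$ is small when some way of rejecting proposals from $f$ nearly reproduces the moments of the data. If $S=\{h\ge0\}$ for a polynomial $h$, the tests $(G_l/M)hg^2$ have the required signs, and they prevent $f$ from falling below $F$ on $S$. We need not know $h$, because $V$ ranges over all tests. Minimizing $H$ then pushes $f$ down onto $F$.

The minimizer is not a Gaussian mixture. To turn it into one, and later to start the procedure, we use two published algorithms.

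\begin{description}
\item[(R)] (Bakshi et al., 2022, Theorem 1.6.) For each $k$ there are $C$ and $\gamma\in(0,1]$ with the following property. Given $\xi$, and independent draws from a distribution within total variation $\xi$ of a mixture $P$ of at most $k$ Gaussians, one can compute a mixture $Q$ of at most $k$ Gaussians in time $(Cd/\xi)^C$. With high probability, say $0.9$, the components of $P$ split into one block for each component of $Q$ and an exceptional block of weight at most $C\xi^\gamma$. Each component of $Q$ has weight within $C\xi^\gamma$ of that of its block, and is within total variation $C\xi^\gamma$ of every member of the block. In particular, after enlarging $C$, $\TV(P,Q)\le C\xi^\gamma$.
\item[(L)] (Ivkov and Kothari, 2022, Theorem 1.4.) For each $\alpha'>0$ there is $C$ with the following property. Take a sample of size $Cd^C$ from a Gaussian $N$, and replace all but a fraction $\alpha'$ of it arbitrarily. From the result one can compute, in polynomial time, a list of at most $C$ Gaussians. With probability $0.99$, one of them is within total variation $1-1/C$ of $N$.
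\end{description}

\begin{algo}[One refinement]\label{alg:refine}\ \\
\textbf{Input:} A mixture $Q$ of at most $k$ Gaussians, degrees $m,D$ and a tolerance $\eta$.\\
\textbf{Output:} A new mixture.
\begin{enumerate}
\item Take as references the components of $Q$ with weight at least $\alpha/(2k)$.
\item Find $\hf\in\cK(m,3)$ minimizing $V+\eta^{1/2}H$ to within $\eta$.
\item Simulate untruncated data from $\hf/\int\hf$, and apply (R) to them.
\end{enumerate}
\end{algo}

\subsection{Finding a starting point}

Algorithm~\ref{alg:refine} needs references close to the true components, whereas (L) supplies references that merely overlap them. We bridge the gap by estimating $F1_S$ and then continuing the estimate from the region where it is positive. The bound on $|g|_{G,z}$, with $z>1$, makes this continuation stable.

\begin{algo}[Initialization]\label{alg:init}\ \\
\textbf{Input:} Degrees $m_0,m_1$, a number $z>1$ and tolerances $\eta,\lambda$.\\
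\textbf{Output:} A mixture.
\begin{enumerate}
\item Apply (L) with $\alpha'=\alpha/2$ to several batches of observations. Pool the nonsingular Gaussians returned to form the references.
\item Find $f_0\in\cK(m_0,1)$ minimizing, to within $\eta$,
\[
\ell(f)=\int s\{f-M\log(1+f/M)\}-\int\pi\log(1+f/M).
\]
\item Put $\psi_0=f_0/(f_0+M)$. Find $\hf\in\cK(m_1,z)$ minimizing $\int s\psi_0|f-f_0|+\lambda\int f$ to within $\lambda^2$.
\item Simulate untruncated data from $\hf/\int\hf$, and apply (R) to them.
\end{enumerate}
\end{algo}

All three minimizations can be carried out by stochastic gradient steps. Each step uses one observation, one proposal from $M$ and one coin toss; see Appendix~\ref{sec:grad}.

\subsection{Related work}

When the rule is known, truncated mixtures are fitted by EM (Lee and Scott, 2012) or by imputing the rejections (Rao et al., 2016; Sudyanti and Rao, 2018). Guarantees exist for EM with two symmetric components (Nagarajan and Panageas, 2020), and for univariate mixtures observed on a known interval (Tai and Aragam, 2023). Daskalakis et al.\ (2018) estimate one Gaussian in polynomial time, given a membership oracle for an arbitrary set.

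The algorithmic study of unknown truncation begins with Kontonis, Tzamos and Zampetakis (2019). Lee et al.\ (2024) treat a general Gaussian, and certain exponential families, for sets that can be approximated by polynomials. Their exponent of $d$ grows with $1/\eps$, but they also obtain fully polynomial time for a Gaussian truncated to a half-space or an axis-aligned box. Liu et al.\ (2026) give an algorithm with optimal sample complexity for half-spaces. The preprint arXiv:2612.08812 estimates one Gaussian from its truncated moments in time $d^{O(r)}/\eps^2$, whenever the boundary of $S$ lies in the zero set of a polynomial of degree $r$. For $k=1$ and $s\equiv1$ that result is stronger than ours. A mixture raises new problems, because its log-density is not a polynomial, its components may nearly coincide, and the weights of distant components depend on how much of each was lost.

Several of our tools have earlier sources. That a polynomial threshold set is determined by its moments goes back to Chow (1961); see Diakonikolas, Kane and Stewart (2018) for robust versions with a known base distribution. Lasserre and Putinar (2015) recover an algebraic support and the exponential of a polynomial from exact moments. Squared Hermite series were used for density estimation by Gallant and Nychka (1987), and arXiv:2612.38154 combines (L) with positive semidefinite density fitting for untruncated mixtures. Liu and Moitra (2022) refine rough components by multiplying them by polynomials, and Lemma~\ref{lem:circle}(a) adapts their annihilating operators. The loss $\ell$ is of the noise-contrastive type (Gutmann and Hyv\"arinen, 2012).

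\section{Convergence properties}

Our main result is obtained by running Algorithm~\ref{alg:init} and then iterating Algorithm~\ref{alg:refine}. Each iteration squares the error bound.

\begin{theorem}\label{thm:main}
For all $k$, $\alpha$ and $r$ there are a constant $C$ and an algorithm with the following property. Suppose that \eqref{eq:mass} holds and that $S=\{h\ge0\}$ for an unknown polynomial $h$ of degree at most $r$. Given $\eps\in(0,1)$, the algorithm runs in time $(Cd/\eps)^C$ and returns a mixture $Q$ of at most $k$ Gaussians. With probability at least $0.99$, $\TV(P,Q)\le\eps$ and each $N_j$ is within total variation $\eps$ of a component of $Q$.
\end{theorem}

The error is measured on all of $\R^d$, including the region where nothing is observed. The components may coincide, lie arbitrarily far apart, or have arbitrarily different scales. Even without truncation, statistical query algorithms need an exponent that grows with $k$ (Diakonikolas, Kane and Stewart, 2017).

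Algorithm~\ref{alg:init} alone handles a wider class of sets, at a greater cost in $\eps$.

\begin{theorem}\label{thm:regular}
Suppose that \eqref{eq:mass} holds and that $S$ is an unknown $\Gamma$-regular set. Then the conclusion of Theorem~\ref{thm:main} can be reached in time $Cd^C$, where $C$ depends only on $k$, $\alpha$, $\Gamma$ and $\eps$.
\end{theorem}

What removes $\eps$ from the exponent is the next inequality. It says that a perturbation $\Delta$ of the envelope must either raise its height or be caught by a test of bounded degree, by an amount proportional to the size of $\Delta$.

\begin{theorem}\label{thm:envelope}
For all $L$, $m$, $r$ and $\beta>0$ there are $C$ and $D$ such that the following holds in every dimension and for all Gaussians $G_1,\dots,G_L$. Let $h\ne0$ be a polynomial of degree at most $r$, and let $a:\R^d\to[0,1]$ vanish where $h<0$. Let $v\ge0$ satisfy $\|v\|_{2,M}\le1/\beta$ and $\int a\min(1,v)G_l\ge\beta$ for every $l$. If $\Delta=\sum_lp_lG_l$ with polynomials $p_l$ of degree at most $m$, then
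\[
\|\Delta\|_1\le C\max\Big\{\int a\Delta v,\ \ \sup_{l,g}\Big(-\int a\Delta\,\frac{G_l}{M}\,hg^2\Big)\Big\}.
\]
The supremum is over $l$ and polynomials $g$ with $\deg(hg^2)\le D$ and $\|hg^2\|_{2,G_l}\le1$.
\end{theorem}

The proofs restrict all functions to a random ellipse. There they become analytic functions of one variable, and the dimension disappears. Points a quarter of a turn apart are independent, so the ellipses connect the observed region with the rest of the space.

\section{Gated flow cytometry data}

In flow cytometry, $s$ is the indicator of the instrument's range and $S$ is a gate that was applied but not recorded. Theorem~\ref{thm:main} covers a threshold or a window on any linear combination of markers, and an elliptical gate in any projection. Theorem~\ref{thm:regular} covers polygonal gates with a fixed number of sides, and fixed numbers of such gates combined in any way.

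In the first case we can also recover the gate, and with it the step on which the augmentation of Rao et al.\ (2016) rests. Let $\cY$ be the sequence of proposals rejected before an accepted point $x$.

\begin{corollary}\label{cor:rule}
Under the assumptions of Theorem~\ref{thm:main}, one can compute in time $(Cd/\eps)^C$ a mixture $Q$ and a set $\hat S$ with a polynomial-time membership test such that, with probability at least $0.9$,
\[
\TV(P,Q)\le\eps,\qquad\int sP\,|1_S-1_{\hat S}|\le\eps .
\]
The rejection sampler with proposal $Q$ and rule $s1_{\hat S}$ then generates $(\cY,x)$ to within total variation $2\eps/\alpha$ of its true law.
\end{corollary}

\section{Discussion}

For Gaussian mixtures satisfying \eqref{eq:mass}, an unrecorded polynomial gate does not prevent polynomial-time recovery of the whole rejection sampler. This is a statement about complexity. Our constants come from compactness arguments, the algorithms (L) and (R) are expensive, and we report no experiments. We make no claim about the mixing time of any Markov chain.

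Three questions are left open. The first is whether the dependence on $\eps$ can be made polynomial for polytopes. A polytope need not be described by one polynomial inequality, so the tests in Proposition~\ref{prop:V} may not exist. The second is whether $\alpha$ can be removed from the exponent of $d$. The third is whether the envelope program, started from an EM fit and run with low degrees, is useful in practice.

\appendix

\section{Proofs}

We use two standard inequalities for a Gaussian $G$. Hypercontractivity (Nelson, 1973) states that
\begin{equation}\label{eq:nelson}
\|g\|_{1+z,G}\le|g|_{G,z}\qquad(z\ge1).
\end{equation}
In particular $\|q\|_{n,G}\le n^{r/2}\|q\|_{2,G}$ for $n\ge1$ and a polynomial $q$ of degree at most $r$. For such a $q\ne0$, Carbery and Wright (2001) show that
\begin{equation}\label{eq:cw}
G\{|q|\le x\|q\|_{2,G}\}\le Crx^{1/r}\qquad(x>0).
\end{equation}
Since $G_l\le LM$, we also have
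\begin{equation}\label{eq:ratio}
\|uG_l/M\|_{p,M}\le L\|u\|_{p,G_l}\qquad(p\ge1).
\end{equation}
Finally, $M/F$ has mean at most $1/\alpha$ under $N_j$, so it exceeds $2/\alpha^2$ with probability at most $\alpha/2$. With \eqref{eq:mass} this gives
\begin{equation}\label{eq:sigma}
\int a\frac{F}{F+M}N_j\ge\frac{\alpha^3}{6}.
\end{equation}
We write $\av{\cdot}$ for the average over one period in $t$.

\begin{proof}[Proof of Proposition~\ref{prop:V}]
The vectors $\int s\varrho fW$ form a bounded convex set whose support function, in the direction representing $\tau$, is $\int sf\tau_+$. The definition of $V(f)$ is therefore the dual formula for the distance from $\int\pi W$ to this set. Taking $\varrho=1_S$ gives $V(F)=0$. For the last claim, note that $s\tau_+=a\tau$.
\end{proof}

\subsection{Pairs of Gaussians}

Let $b(G,G')=-\log\int(GG')^{1/2}$. Then $1-\TV(G,G')=\int\min(G,G')\le e^{-b(G,G')}$.

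\begin{lemma}\label{lem:pair}
For each $b_0$ there is $c\in(0,1]$ such that the following hold whenever $b=b(G,G')\le b_0$. Put $q=\log(G'/G)$ and $g=(G'/G)^{1/2}$.
\begin{enumerate}
\item[(a)] $cb\le\mathrm{var}_G(q)\le\|q\|_{2,G}^2\le b/c$.
\item[(b)] $|g|_{G,z}^2\le2$ for $1\le z\le\max(1+c,\,cb^{-1/2})$.
\item[(c)] $\int\sigma G'\le2(\int\sigma G)^{c/3}$ for every $\sigma:\R^d\to[0,1]$.
\end{enumerate}
Moreover, for sequences of Gaussians in varying dimensions, the relations ``$b$ is bounded'' and ``$b\to0$'' are transitive.
\end{lemma}

\begin{proof}
Choose coordinates with $G=N(0,I)$ and $G'=N(\mu,\Sigma)$, where $\Sigma=\mathrm{diag}(\lambda_i)$. Put $\rho_i=(\lambda_i-1)/(\lambda_i+1)$. Then
\[
4b=\sum_i\Big\{-\log(1-\rho_i^2)+\frac{\mu_i^2}{1+\lambda_i}\Big\}.
\]
A bound on $b$ keeps the $\lambda_i$ away from $0$ and $\infty$. When they are so bounded, $b$ is comparable to $|\mu|^2+\|\Sigma-I\|_F^2$. Transitivity follows from the triangle inequality, since passing to coordinates that standardize $G'$ changes these norms by bounded factors. Part (a) follows from
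\[
\mathrm{var}_G(q)=\sum_i\Big\{\frac{(1-\lambda_i^{-1})^2}2+\frac{\mu_i^2}{\lambda_i^2}\Big\},\qquad
-2\int qG=\sum_i\Big(\log\lambda_i+\frac{1+\mu_i^2}{\lambda_i}-1\Big).
\]
For $0<z<1$, $|g|^2_{G,z}=\E\,g(X)g(X')$ for standard normal vectors with correlation $z$. Gaussian integration gives
\[
|g|_{G,z}^2=\prod_i\Big(\frac{1-\rho_i^2}{1-z^2\rho_i^2}\Big)^{1/2}\exp\Big\{\frac{(z-1)\mu_i^2}{2(1+\lambda_i)(1-z\rho_i)}\Big\}.
\]
The left side is a power series and the right side is holomorphic for $|z|<1/\max_i|\rho_i|$, so the identity holds on that disc. The logarithm of the product vanishes at $z=1$ and has a uniformly bounded derivative nearby, which settles $z\le1+c$. For $1\le z\le cb^{-1/2}$ we have $z^2\sum_i\rho_i^2\le4c^2$ and $z|\mu|^2=O(c)$. This proves (b) for small $c$. By \eqref{eq:nelson}, $\|G'/G\|_{1+c/2,G}\le2$, and H\"older's inequality gives (c).
\end{proof}

\subsection{Continuation along ellipses}

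We obtain constants free of $d$ by contradiction. We therefore consider sequences of instances in which $d$ and all other objects vary, and we suppress the index. ``Bounded'' means that the upper limit is finite. Passing to a subsequence, we assume that $L$ is constant and that each $b(G_l,G_{l'})$ converges in $[0,\infty]$. By Lemma~\ref{lem:pair}, the references split into \emph{clusters}, within which the limits are finite. The clusters split further into \emph{groups}, within which the limits are zero.

Call a term $f_l=uG_l$ \emph{tame} if it has the following two properties.
\begin{enumerate}
\item[(i)] $\|u\|_{p,G_l}$ is bounded, for a fixed $p>1$.
\item[(ii)] For each $G$ in the cluster of $G_l$, the function $t\mapsto(f_l/G)(X_t)$ on the $G$-ellipse is entire, and its supremum modulus on a fixed strip around the real axis is bounded in probability.
\end{enumerate}
Property (i) has two consequences. If $G$ is outside the cluster of $G_l$, then
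\begin{equation}\label{eq:far}
f_l/G\to0\quad\text{in $G$-probability},
\end{equation}
because $\int\min(G,|f_l|)\le Te^{-b(G,G_l)}+T^{1-p}\|u\|_{p,G_l}^p$ for every $T\ge1$. If $G$ is inside the cluster, then
\begin{equation}\label{eq:ui}
f_l/G\quad\text{is uniformly integrable under $G$},
\end{equation}
by Lemma~\ref{lem:pair}(c) and the bound $\int_A|f_l|\le\|u\|_{p,G_l}G_l(A)^{1-1/p}$.

\begin{lemma}\label{lem:cont}
Let $f$ be a sum of boundedly many tame terms, and suppose that $\|\sigma f\|_1\to0$ with $0\le\sigma\le1$. If a cluster $I$ contains a reference $G$ with $\liminf\int\sigma G>0$, then the sum $f_I$ of the terms in that cluster satisfies $\|f_I\|_1\to0$.
\end{lemma}

\begin{proof}
Fix a strip. We claim that for all $\Lambda,\eps>0$ there is $\delta>0$ with the following property. If $\phi$ is periodic, holomorphic and bounded by $\Lambda$ on the strip, and $\tilde\sigma$ is periodic and measurable with values in $[0,1]$, then
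\[
\av{\min(1,|\phi(t)|)\,\tilde\sigma(t)}\le\delta\quad\Longrightarrow\quad\av{\min(1,|\phi(t)|)\,\tilde\sigma(t+\pi/2)}\le\eps .
\]
Otherwise, Montel's theorem and weak-$*$ compactness give a limiting pair for which the first average is zero and the second is at least $\eps$. Then $\phi\not\equiv0$, so $\phi$ has finitely many real zeros per period. Hence $\tilde\sigma=0$ almost everywhere, a contradiction.

Apply the claim on the $G$-ellipse, with $\phi(t)=(f_I/G)(X_t)$ and $\tilde\sigma(t)=\sigma(X_t)$. Put $\chi=\min(1,|f_I/G|)$. Since $X_t$ and $X_{t+\pi/2}$ are independent,
\[
\int\chi G\int\sigma G=\E\av{\chi(X_t)\sigma(X_{t+\pi/2})}\le\eps+\Pr\Big(\sup_{\text{strip}}|\phi|>\Lambda\Big)+\frac1\delta\int\sigma\chi G .
\]
The last term tends to zero, by \eqref{eq:far} and $\|\sigma f\|_1\to0$. Letting $\Lambda\to\infty$ and $\eps\to0$ shows that $f_I/G\to0$ in $G$-probability. Now use \eqref{eq:ui}.
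\end{proof}

\begin{lemma}\label{lem:Ktame}
For fixed $z>1$, the terms $G_l\sum_ig_{li}^2$ of members of $\cK(m,z)$ are tame, even if $m$ is unbounded.
\end{lemma}

\begin{proof}
Property (i) holds with $p=(1+z)/2$, by \eqref{eq:nelson}. For (ii), work on the $G$-ellipse and let $B(t)=\log(G_l/G)(X_t)$. This is a trigonometric polynomial of degree two. By Lemma~\ref{lem:pair}(a), $\E\av{B^2}$ is bounded, so the coefficients of $B$ are bounded in probability.

Let $A_{in}(t)$ be the Hermite part of $g_{li}$ of degree $n$, taken under $G_l$ and evaluated at $X_t$. Then $\E\sum_{i,n}z^n\av{A_{in}^2e^B}\le2/\alpha$, so $\Omega=\sum_{i,n}z^n\av{A_{in}^2}$ is bounded in probability. As $A_{in}$ is a trigonometric polynomial of degree at most $n$, we have $|A_{in}|^2\le(2n+1)z^{n/2}\av{A_{in}^2}$ on the strip $|\mathrm{Im}\,t|\le(\log z)/4$. On that strip the Cauchy--Schwarz inequality gives
\[
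\sum_i\Big|\sum_nA_{in}\Big|^2\le\Omega\sum_n(2n+1)z^{-n/2}.\qedhere
\]
\end{proof}

\subsection{The initialization}

\begin{proof}[Proof of Theorem~\ref{thm:regular}]
We first show that for each fixed $\xi>0$ the inputs of Algorithm~\ref{alg:init} can be chosen, independently of $d$, so that $\|\hf-F\|_1\le\xi$ with probability at least $0.9$. By Appendix~\ref{sec:grad}, each minimization succeeds with probability $0.99$ in time $Cd^C$.

\emph{Step 1.} By \eqref{eq:mass}, $\int\min(\pi,N_j)\ge\alpha$. A large batch of observations can thus be coupled with a sample from $N_j$ so that, with probability $0.99$, they agree in at least a fraction $\alpha/2$ of places. Pool $O(\log(2k))$ lists. With probability $0.99$, every $N_j$ then has a reference $G_{l(j)}$ with $b(G_{l(j)},N_j)\le b_0$, where $b_0$ and $L$ are bounded in terms of $k$ and $\alpha$.

Take $z=1+c$ from Lemma~\ref{lem:pair}. Put $p=(1+z)/2$ and $g^j=(N_j/G_{l(j)})^{1/2}$, and define
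\begin{equation}\label{eq:fstar}
f^*_m=\sum_j\frac{w_j}{Z}\,(g^j_{\le m})^2\,G_{l(j)} .
\end{equation}
By Lemma~\ref{lem:pair}(b), $f_m^*\in\cK(m,z)$ and $\|F-f^*_m\|_1\le3z^{-m/2}/\alpha$. By \eqref{eq:nelson} and \eqref{eq:ratio},
\begin{equation}\label{eq:Lp}
\|f/M\|_{p,M}\le2L/\alpha\qquad\text{for $f=F$ and for all }f\in\cK(m,z).
\end{equation}

\emph{Step 2.} Fix $j$, and write $G=G_{l(j)}$, $g=g^j$ and $y=g1_S$. On the $G$-ellipse, regularity of $S$ and H\"older's inequality give
\[
2\sum_n(1-\cos^nt)\|y_n\|_{2,G}^2=\E\{y(X_t)-y(X_0)\}^2\le2t^2\sum_nn\|g_n\|_{2,G}^2+4(\Gamma t)^{1-1/p}.
\]
Take $t=m_0^{-1/2}$, so that $\cos^nt\le e^{-1/2}$ for $n>m_0$. This shows that $\|y-y_{\le m_0}\|_{2,G}\to0$ as $m_0\to\infty$, uniformly over instances. For large $m_0$, replacing $g^j$ by $g^j1_S$ in \eqref{eq:fstar} therefore gives $f_1\in\cK(m_0,1)$ with $\|f_1-F1_S\|_1\le\eta$.

Put $u_i=f_i/M$ for $i=0,1$, $\bar u=(u_0+u_1)/2$ and $u_S=F1_S/M$. The function $\ell$ is convex on the segment from $f_0$ to $f_1$, and $f_0$ minimizes it to within $\eta$. Its derivative at the midpoint is thus at least $-2\eta$:
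\[
-2\eta\le\int sM\frac{(u_1-u_0)(\bar u-u_S)}{1+\bar u}=\int sM\frac{(u_1-u_0)(u_1-u_S)}{1+\bar u}-\frac12\int sM\frac{(u_1-u_0)^2}{1+\bar u}.
\]
The first integral on the right is at most $2\eta$, since $|u_1-u_0|\le2\bar u$. The second is therefore at most $8\eta$, and the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:f0}
\|s(f_0-F1_S)\|_1\le C\eta^{1/2}.
\end{equation}

\emph{Step 3.} Let $\psi=u_S/(1+u_S)$ and $\sigma=s\psi=aF/(F+M)$. Then $|\psi_0-\psi|\le\min(1,|u_0-u_S|)$. For every $f\in\cK(m_1,z)$, \eqref{eq:Lp}, \eqref{eq:f0} and H\"older's inequality give
\[
\Big|\int s\psi_0|f-f_0|-\int\sigma|f-F|\Big|\le\|s(f_0-F1_S)\|_1+\int s|\psi_0-\psi|(f+F)\le C\eta^{(1-1/p)/2},
\]
with $C$ independent of $m_0$ and $m_1$. Given $\lambda\le1$, choose $\eta$ so that this is at most $\lambda^2$. Choose $m_1$ so that $f^*=f^*_{m_1}$ satisfies $\|F-f^*\|_1\le\lambda^2$. Comparing $\hf$ with $f^*$, we find $\|\sigma(\hf-F)\|_1+\lambda\int\hf\le\lambda\int f^*+4\lambda^2$. Hence
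\begin{equation}\label{eq:two}
\|\sigma(\hf-f^*)\|_1\le C\lambda,\qquad\int\hf\le\int f^*+4\lambda .
\end{equation}

These bounds force $\|\hf-f^*\|_1\to0$ as $\lambda\to0$, uniformly over instances. To see this, take any sequence of instances with $\lambda\to0$. The terms of $\hf-f^*$ are tame by Lemma~\ref{lem:Ktame}. By \eqref{eq:sigma} and Lemma~\ref{lem:pair}(c), each $\int\sigma G_{l(j)}$ is bounded away from zero. Lemma~\ref{lem:cont} gives $\|\hf_I-f^*_I\|_1\to0$ for each cluster $I$ containing some $G_{l(j)}$. The other clusters carry no terms of $f^*$. The terms of $\hf$ in them are nonnegative, and their total mass tends to zero by the second part of \eqref{eq:two}. Thus $\|\hf-F\|_1\le\xi$ once $\lambda$ is small enough.

\emph{Step 4.} Suppose that $\hf\in\cK(m,1)$ and $\|\hf-F\|_1\le\xi\le1/4$. By \eqref{eq:nelson} and \eqref{eq:ratio}, $\|\hf/M\|_{2,M}\le C_m=2L3^m/\alpha$. Propose from $M$ and accept with probability $\min\{1,\hf/(TM)\}$, where $T=C_m^2/\xi$. The cap removes mass at most $\xi$ from $\hf$. The acceptance probability is therefore at least $1/(2T)$, and the accepted draws have a law within total variation $2\xi$ of $P$. Then (R) returns $Q$ with $\TV(P,Q)\le C\xi^\gamma$.

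\emph{Amplification.} Suppose that a run, stopped at a fixed time limit, gives $\TV(P,Q)\le\delta$ with probability at least $0.7$. Repeat it independently, and estimate the distances $\TV(Q,Q')=\int(1-Q'/Q)_+Q$ between outputs to within $\delta$ by simulation. Return an output whose estimated distance to more than half of the outputs is at most $3\delta$. Its error is at most $5\delta$, except with probability exponentially small in the number of repetitions.

\emph{Components.} Finally we show that, for small $\delta$, $\TV(P,Q)\le\delta$ implies
\begin{equation}\label{eq:match}
\begin{minipage}{0.85\textwidth}
each $N_j$ is within total variation $C\delta^\gamma$ of a component of $Q$ with weight at least $\alpha/(2k)$, and each such component is within $C\delta^\gamma$ of some $N_j$.
\end{minipage}
\end{equation}
Imagine running (R) with $\xi=\delta$ on draws from $P$. Its guarantee applies to both $P$ and $Q$, so some output matches both. This pairs the blocks of $P$ with those of $Q$. Paired blocks have weights, and members, within $2C\delta^\gamma$ of each other. Each $N_j$ has weight at least $\alpha$, so it is not exceptional, and its partner block has weight at least $\alpha/2$. That block contains a component of weight at least $\alpha/(2k)$. Conversely, any component of $Q$ this heavy is not exceptional, and its partner block is nonempty. This proves \eqref{eq:match}, and taking $\xi$ small enough proves the theorem.
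\end{proof}

\subsection{The envelope inequality}

In Theorem~\ref{thm:envelope} the terms $p_lG_l$ may be far larger than their sum. The next two lemmas control this cancellation.

\begin{lemma}\label{lem:circle}
Let $\phi=\sum_{l=1}^LA_le^{B_l}$, where $A_l$ and $B_l$ are real trigonometric polynomials of degrees at most $m$ and $2$. Put $R=\max_l\sup_{t\in\R}|B_l(t)|$ and $\|\phi\|_*=\sup_{|\mathrm{Im}\,t|\le1}|\phi(t)|$. There are $K$ and $C$, depending only on $L$ and $m$, such that the following hold.
\begin{enumerate}
\item[(a)] $\phi$ is annihilated by a product of $K$ operators $\partial_t-B_l'-\mathrm{i}n$ with integers $n$. The sequence of pairs $(l,n)$ depends only on $L$ and $m$.
\item[(b)] If $\phi\not\equiv0$ and $\theta=1/(2K)$, then $\|\phi\|_*^\theta\av{|\phi|^{-\theta}}\le Ce^{CR}$ and $\|\phi\|_*\le Ce^{CR}\av{|\phi|}$.
\item[(c)] If $\phi\equiv0$ and no difference $B_j-B_l$ with $j\ne l$ is constant, then every $A_l$ vanishes.
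\end{enumerate}
\end{lemma}

\begin{proof}
We have
\[
(\partial_t-B_l'-\mathrm{i}n)(Ae^{B_j})=\{A'-\mathrm{i}nA+(B_j'-B_l')A\}e^{B_j}.
\]
For $j=l$ this removes the frequency $n$ from $A$ and creates no others. For $j\ne l$ it raises the degree by at most two. Removing the terms one at a time proves (a).

For (c), fix $j$ and apply the product that removes all the other terms. For $l\ne j$, the function $B_j'-B_l'$ is real, nonzero and of mean zero, so its highest frequency is positive. Each factor therefore strictly raises the highest frequency of a nonzero $A$. Since the result is zero, $A_j=0$.

For (b), normalize $\|\phi\|_*=1$. Let $\phi_i$ be the result of applying the first $i$ factors in (a). The vector $(\phi_0,\dots,\phi_{K-1})$ solves a first-order linear system whose coefficients are at most $C(1+R)$ on the strip. Also $|\phi_i(t)|\le C(1+R)^i\max_{j\le i}|\phi^{(j)}(t)|$. Gr\"onwall's inequality and periodicity give
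\[
\max_{i<K}|\phi^{(i)}(t)|\ge\kappa=C^{-1}e^{-CR}\qquad\text{for every real }t .
\]
By Cauchy's estimate, $|\phi^{(i)}|\le i!$ on the real line. A period is thus covered by $C/\kappa$ intervals, on each of which $|\phi^{(i)}|\ge\kappa/2$ for some $i<K$. Let $x<\kappa/2$. If $i=0$, the set $\{|\phi|\le x\}$ misses the interval. If $i\ge1$, it meets the interval in measure at most $C(2x/\kappa)^{1/i}$, by the one-dimensional sublevel set estimate (Carbery, Christ and Wright, 1999). Hence $\{|\phi|\le x\}$ has measure at most $C\kappa^{-2}x^{1/K}$ per period, a bound that is trivial for $x\ge\kappa/2$. Integrating gives the first inequality. The second follows from $\av{|\phi|}^{-\theta}\le\av{|\phi|^{-\theta}}$.
\end{proof}

\begin{lemma}\label{lem:groups}
Consider a sequence $\Delta=\sum_lp_lG_l$ with polynomials of degree at most a fixed $m$. For each group $J$, let $\Delta_J=\sum_{l\in J}p_lG_l$ and choose a member $G_J$. Suppose that $\sum_J\|\Delta_J\|_1=1$.
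\begin{enumerate}
\item[(a)] For every $n$, $\|\Delta_J/G_J\|_{n,G_J}$ is bounded, and $\Delta_J$ is tame as a multiple of $G_J$.
\item[(b)] If $0\le\sigma\le1$ and $\liminf\int\sigma G_l>0$ for all $l$, then $\|\sigma\Delta\|_1$ does not tend to zero.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $G=G_J$ and $u=\Delta_J/G$, and assume $u\ne0$. Norms below are under $G$. On the $G$-ellipse, $\phi(t)=u(X_t)$ has the form in Lemma~\ref{lem:circle}, with $B_l(t)=q_l(X_t)$ and $q_l=\log(G_l/G)$ for $l\in J$. It is almost surely nonzero, since $u$ is real analytic.

We have $R\le5\sum_l\av{|B_l|}$. For each fixed $x>0$, Jensen's inequality and hypercontractivity give
\[
\E e^{xR}\le\max_l\E e^{5Lx|q_l(X)|}\le\max_l\sum_{n\ge0}(5eLx\|q_l\|_2)^n .
\]
This is bounded, because $\|q_l\|_2\to0$ by Lemma~\ref{lem:pair}(a). Fix $n\ge2$. By Lemma~\ref{lem:pair}(b), $\|u\|_n$ is eventually finite. Independence at a quarter turn, Lemma~\ref{lem:circle}(b) and H\"older's inequality give
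\begin{align*}
\|u\|_n^n\,\|\Delta_J\|_1^{-\theta}&\le\E|u(X)|^n\,\E|u(Y)|^{-\theta}=\E\av{|\phi(t)|^n|\phi(t+\pi/2)|^{-\theta}}\\
&\le\E\big(Ce^{CR}\|\phi\|_*^{n-\theta}\big)\le\E\big(C_ne^{C_nR}\av{|\phi|^n}^{1-\theta/n}\big)\le C_n'\|u\|_n^{n-\theta}.
\end{align*}
Hence $\|u\|_n$ is bounded.

Now let $G$ be any reference in the cluster of $J$, and put $\phi_J(t)=(\Delta_J/G)(X_t)$ on the $G$-ellipse. The corresponding $R$ is bounded in probability by Lemma~\ref{lem:pair}(a), and $\E\av{|\phi_J|}=\|\Delta_J\|_1\le1$. By Lemma~\ref{lem:circle}(b), $\|\phi_J\|_*$ is bounded in probability. So $\Delta_J$ is tame.

(b) Suppose that $\|\sigma\Delta\|_1\to0$. Fix a cluster $I$ and a member $G$. By (a) and Lemma~\ref{lem:cont},
\[
\E\Big\langle\Big|\sum_{J\subset I}\phi_J\Big|\Big\rangle=\Big\|\sum_{J\subset I}\Delta_J\Big\|_1\to0 .
\]
By the theorems of Montel and Prokhorov, along a subsequence the $\phi_J$ and the $B_l=\log(G_l/G)(X_t)$, $l\in I$, converge jointly in law as holomorphic functions on $|\mathrm{Im}\,t|<1$. We keep the same names for the limits. Almost surely they have the following three properties.

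First, $\sum_J\phi_J=0$.

Second, all the $B_l$ in one group $J$ equal a single function $B_J$. Indeed, within a group $\log(G_l/G_{l'})\to0$ in $G$-probability, by Lemma~\ref{lem:pair}(a) and (c). The differential equation of Lemma~\ref{lem:circle}(a) for $\phi_J$ passes to the limit, and shows that $\phi_Je^{-B_J}$ is annihilated by a product of operators $\partial_t-\mathrm{i}n$. Being periodic, it is a trigonometric polynomial.

Third, $B_J-B_{J'}$ is not constant when $J\ne J'$. For $q=\log(G_J/G_{J'})$ has variance bounded away from zero under $G_{J'}$, by Lemma~\ref{lem:pair}(a). By \eqref{eq:cw} and Lemma~\ref{lem:pair}(c), $G\{|q-y|\le x\}\le Cx^{c/6}$ for all real $y$. So the limit of $q(X_0)-q(X_{\pi/2})$ has no atom at zero.

Lemma~\ref{lem:circle}(c) now shows that every limit $\phi_J$ vanishes. Thus $\Delta_J/G\to0$ in $G$-probability, and $\|\Delta_J\|_1\to0$ by \eqref{eq:ui}. Doing this for each cluster contradicts $\sum_J\|\Delta_J\|_1=1$.
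\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:envelope}]
Suppose the claim fails, and take a sequence of counterexamples with $C=D\to\infty$. Scale $\Delta$ as in Lemma~\ref{lem:groups}. Then $\|\Delta\|_1\le1$, so the maximum in the theorem tends to zero. Put $u=\Delta/M$. By Lemma~\ref{lem:groups}(a) and \eqref{eq:ratio}, every moment of $u$ under $M$ is bounded.

Fix $l$, write $G=G_l$, and rescale $h$ so that $\|h\|_{2,G}=1$. Every moment of $\zeta=ahu$ under $G$ is bounded. If polynomials $g$ have bounded degree and bounded norm in $L^2(G)$, then so do the $hg^2$. For all such sequences we therefore have
\begin{equation}\label{eq:pos}
\liminf\int\zeta g^2G\ge0 .
\end{equation}
We extend \eqref{eq:pos} to $g=\chi$, where $\chi=\min(1,u_-)$.

On the $G$-ellipse let $\chi^t(x)=\E\{\chi(X_t)\mid X_0=x\}$, for fixed $0<t<1$. This smoothing multiplies the Hermite part of degree $n$ by $\cos^nt$. With $z=1/\cos t$ we get $|\chi^t-\chi^t_{\le n}|_{G,z}^2\le\cos^nt$. By \eqref{eq:nelson}, $(\chi^t_{\le n})^2\to(\chi^t)^2$ in $L^{(1+z)/2}(G)$ as $n\to\infty$, uniformly along the sequence. The exponent exceeds one and $\zeta$ has bounded moments of all orders, so \eqref{eq:pos} holds for $g=\chi^t$.

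Next, $u=(\Delta/G)/(M/G)$. By \eqref{eq:far}, deleting from numerator and denominator the terms outside the cluster of $G$ changes $u$ by a quantity that tends to zero in $G$-probability. After deletion the denominator is still at least $1/L$. By tameness and Cauchy's estimate, the numerator, the denominator and their derivatives along the ellipse have suprema that are bounded in probability. Hence
\[
\lim_{t\to0}\limsup\|\chi^t-\chi\|_{2,G}^2\le\lim_{t\to0}\limsup\E|\chi(X_t)-\chi(X_0)|=0,
\]
and \eqref{eq:pos} holds for $g=\chi$.

But $\zeta\chi^2=-a|h|u_-\chi^2\le0$, so this function tends to zero in $L^1(G)$. By \eqref{eq:cw}, $1/|h|$ is bounded in probability. It follows that $au_-\to0$ in $G$-probability. This holds for each $l$, so the moment bounds give $\|au_-\|_{2,M}\to0$. Therefore
\[
\int au_+vM\le\int a\Delta v+\|au_-\|_{2,M}\|v\|_{2,M}
\]
has upper limit zero. Thus $\|\sigma\Delta\|_1\to0$ for $\sigma=a\min(1,v)$, contrary to Lemma~\ref{lem:groups}(b).
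\end{proof}

\subsection{The refinement}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $r\ge1$ and $h\ne0$. Fix $m=\lceil24/\gamma^2\rceil$. Constants below depend only on $k$, $\alpha$ and $r$. Suppose that Algorithm~\ref{alg:refine} receives $Q$ with $\TV(P,Q)\le\delta$, where $\delta$ is small.

By \eqref{eq:match}, each $N_j$ has a reference with $b(G_{l(j)},N_j)\le C\delta^\gamma$. Lemma~\ref{lem:pair}(b) then applies with $z=C^{-1}\delta^{-\gamma/2}\ge3$. Write $G=G_{l(j)}$ and $g=(N_j/G)^{1/2}$. By \eqref{eq:nelson},
\[
\|g^2-g_{\le m}^2\|_{2,G}\le|g-g_{\le m}|_{G,3}\,|g+g_{\le m}|_{G,3}\le4(3/z)^{m/2}.
\]
So the function $f^*=f_m^*$ in \eqref{eq:fstar} belongs to $\cK(m,3)$, and
\begin{equation}\label{eq:eta}
\|(F-f^*)/M\|_{2,M}\le C\eta,\qquad\text{where }\eta=\delta^{\gamma m/4}.
\end{equation}
The bound \eqref{eq:Lp} now holds with $p=2$. Put $v=F/M$. By \eqref{eq:sigma} and \eqref{eq:match}, $\int a\min(1,v)G_l\ge\alpha^3/12$ for every $l$. Theorem~\ref{thm:envelope} therefore applies to polynomials of degree $2m$, with $\beta$ depending only on $k$ and $\alpha$. We run the algorithm with $m$, $\eta$ and the largest $D$ that the theorem supplies for $L\le k$.

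If $|\tau|\le1$, then $\|\tau\|_{2,M}\le L^{3/2}$ by \eqref{eq:ratio}. Since $\pi\le sF$, \eqref{eq:eta} gives $V(f^*)\le C\eta$. By \eqref{eq:Lp}, $H(f^*)\le C$. The approximate minimizer satisfies
\[
V(\hf)+\eta^{1/2}H(\hf)\le C\eta+\eta^{1/2}H(f^*).
\]
As $V$ and $H$ are nonnegative, both $V(\hf)$ and $H(\hf)-H(f^*)$ are at most $C\eta^{1/2}$.

Let $\Delta=\hf-f^*$. Then $\int a\Delta v=H(\hf)-H(f^*)$. For each test $\tau=(G_l/M)hg^2$ in Theorem~\ref{thm:envelope}, Proposition~\ref{prop:V} and \eqref{eq:eta} give
\[
-\int a\Delta\tau=\int a(F-\hf)\tau+\int a(f^*-F)\tau\le V(\hf)+C\eta .
\]
Theorem~\ref{thm:envelope} yields $\|\Delta\|_1\le C\eta^{1/2}$, and hence
\begin{equation}\label{eq:gain}
\|\hf-F\|_1\le C\delta^{\gamma m/8}.
\end{equation}
By Step 4 and the amplification in the proof of Theorem~\ref{thm:regular}, we obtain a mixture within $C\delta^{\gamma^2m/8}\le C\delta^3$ of $P$. This is at most $\delta^2$ when $\delta\le\delta_0$, for a constant $\delta_0\le1/2$. By Appendix~\ref{sec:grad}, each repetition takes time $(Cd/\delta)^C$.

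The set $S$ is $r$-regular, so the proof of Theorem~\ref{thm:regular} gives a mixture within $\delta_0$ of $P$ in time $Cd^C$ per repetition. Refine it until the error bound first falls below $\eps$. The number of rounds is $T=O\{\log\log(3/\eps)+1\}$, and each starts with $\delta\ge\eps$. Amplify every stage to failure probability $0.01/(T+1)$. This proves the bound on $\TV(P,Q)$. The claim about components follows from \eqref{eq:match} on replacing $\eps$ by $(\eps/C)^{1/\gamma}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rule}]
For small $\xi$, Theorem~\ref{thm:main} and one more use of \eqref{eq:gain} provide $Q$, references and $\hf\in\cK(m,3)$ with $\TV(P,Q)\le\xi$ and $\|\hf-F\|_1\le\xi$, in time $(Cd/\xi)^C$. Over tests of degree $r$ with $|\tau|\le\Lambda$, where $\Lambda\ge1$, consider the convex function
\[
\mathcal L_f(\tau)=\int sf\log(1+e^\tau)-\int\pi\tau .
\]
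For $f=F$ it is the logistic loss for predicting $1_S$ under the measure $sF$. So $\int sF\,|1_S-1_{\{\tau\ge0\}}|\le\mathcal L_F(\tau)/\log2$. By \eqref{eq:Lp} and interpolation, $\|(\hf-F)/M\|_{4/3,M}\le C\xi^{1/2}$. Also $\|\tau\|_{4,M}\le C\Lambda$. Hence $|\mathcal L_{\hf}-\mathcal L_F|\le C\Lambda\xi^{1/2}$.

Let $h_l=h/\|h\|_{2,G_l}$ and $\tau^*=\Lambda L^{-1/2}\sum_l(G_l/M)h_l$, which has the sign of $h$. At each point some $G_l$ is at least $M$, so \eqref{eq:cw} gives
\[
M\{|\tau^*|\le\Lambda^{1/2}\}\le\sum_lG_l\{|h_l|\le(L/\Lambda)^{1/2}\}\le C\Lambda^{-1/(2r)}.
\]
With \eqref{eq:Lp}, this shows that $\mathcal L_F(\tau^*)\le C\Lambda^{-1/(4r)}$. Take $\Lambda=(C'/\eps)^{4r}$ and $\xi=\{\eps/(C'\Lambda)\}^2$ for a large constant $C'$. Let $\hat\tau$ minimize $\mathcal L_{\hf}$ to within $\eps/4$, and put $\hat S=\{\hat\tau\ge0\}$. Since $P\le F$, the stated bounds follow.

The true and fitted samplers can now be coupled so that each proposal, with its decision, differs with probability at most $2\eps$. The true sampler makes at most $1/\alpha$ proposals on average up to its first acceptance. A union bound over these proposals gives $2\eps/\alpha$.
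\end{proof}

\section{Gradient information}\label{sec:grad}

Let $e_l$ be the vector of orthonormal Hermite polynomials for $G_l$ of degree at most $m$, those of degree $n$ being multiplied by $z^{-n/2}$. The members of $\cK(m,z)$ are exactly the functions
\[
f=\sum_lG_l\,e_l^T\Theta_le_l,\qquad\Theta_l\succeq0,\qquad\sum_l\mathrm{tr}\,\Theta_l\le2/\alpha .
\]
This set of matrices has Frobenius diameter at most $4/\alpha$, and projection onto it takes one eigendecomposition. The function $u=f/M$ is linear in $\Theta$, with gradient $U=\{(G_l/M)e_le_l^T\}_l$. A test $\tau$ is linear in its coefficients, with gradient $W$.

Draw an observation $x$, a proposal $y$ from $M$, and a coin $\omega\in\{0,1\}$ with mean $s(y)$. Unbiased subgradients for steps 2 and 3 of Algorithm~\ref{alg:init} are
\[
\frac{\omega\,u(y)U(y)}{1+u(y)}-\frac{U(x)}{1+u(x)}
\qquad\text{and}\qquad
\big[\omega\,\psi_0(y)\,\mathrm{sign}\{f(y)-f_0(y)\}+\lambda\big]U(y).
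\]
Step 2 of Algorithm~\ref{alg:refine} is a saddle point problem for $\eta^{1/2}H(f)+\int\pi\tau-\int sf\tau_+$. This function is linear in $f$, and it is concave in $\tau$ because $f\ge0$. Its stochastic gradients in the two variables are
\[
\eta^{1/2}U(x)-\omega\,\tau(y)_+U(y)
\qquad\text{and}\qquad
W(x)-\omega\,u(y)1_{\{\tau(y)>0\}}W(y).
\]
For $\mathcal L_f$ the stochastic gradient is $\omega\,u(y)W(y)/(1+e^{-\tau(y)})-W(x)$.

For fixed degrees, \eqref{eq:nelson} and \eqref{eq:ratio} bound each fixed moment of $|U|$ and $|W|$ under $M$ by $Cd^C$. By \eqref{eq:Lp} and H\"older's inequality, the same is true under $\pi$. All the gradients above thus have second moments at most $Cd^C$, uniformly over the feasible sets.

On a compact convex set of diameter $\rho$, with second moments at most $\kappa^2$, $n$ steps of averaged projected stochastic approximation have expected error $O(\rho\kappa n^{-1/2})$. This holds both for convex minimization and for the duality gap of a convex--concave problem (Nemirovski et al., 2009, Sections 2 and 3). By Markov's inequality, each of our problems is solved to tolerance $\eta$, with probability $0.99$, in time $Cd^C(1+\rho^2/\eta^2)$.

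\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\small
\item A general approach to polynomial-time truncated learning via low-degree moments (2026). Preprint, arXiv:2612.08812.
\item Bakshi, A., Diakonikolas, I., Jia, H., Kane, D. M., Kothari, P. K. and Vempala, S. S. (2022). Robustly learning mixtures of $k$ arbitrary Gaussians. \emph{STOC}. arXiv:2012.02119.
\item Carbery, A., Christ, M. and Wright, J. (1999). Multidimensional van der Corput and sublevel set estimates. \emph{J. Amer. Math. Soc.} 12, 981--1015.
\item Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Math. Res. Lett.} 8, 233--248.
\item Chow, C. K. (1961). On the characterization of threshold functions. \emph{Symposium on Switching Circuit Theory and Logical Design}, 34--38.
\item Daskalakis, C., Gouleakis, T., Tzamos, C. and Zampetakis, M. (2018). Efficient statistics, in high dimensions, from truncated samples. \emph{FOCS}. arXiv:1809.03986.
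\item Diakonikolas, I., Kane, D. M. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{FOCS}.
\item Diakonikolas, I., Kane, D. M. and Stewart, A. (2018). Learning geometric concepts with nasty noise. \emph{STOC}.
\item Gallant, A. R. and Nychka, D. W. (1987). Semi-nonparametric maximum likelihood estimation. \emph{Econometrica} 55, 363--390.
\item Gutmann, M. U. and Hyv\"arinen, A. (2012). Noise-contrastive estimation of unnormalized statistical models, with applications to natural image statistics. \emph{J. Mach. Learn. Res.} 13, 307--361.
\item Ivkov, M. and Kothari, P. K. (2022). List-decodable covariance estimation. \emph{STOC}. arXiv:2206.10942.
\item Kane, D. M. (2011). The Gaussian surface area and noise sensitivity of degree-$d$ polynomial threshold functions. \emph{Comput. Complexity} 20, 389--412.
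\item Kontonis, V., Tzamos, C. and Zampetakis, M. (2019). Efficient truncated statistics with unknown truncation. \emph{FOCS}. arXiv:1908.01034.
\item Lasserre, J. B. and Putinar, M. (2015). Algebraic-exponential data recovery from moments. \emph{Discrete Comput. Geom.} 54, 993--1012.
\item Learning Gaussian mixture models using PSD density fitting (2026). Preprint, arXiv:2612.38154.
\item Lee, G. and Scott, C. (2012). EM algorithms for multivariate Gaussian mixture models with truncated and censored data. \emph{Comput. Statist. Data Anal.} 56, 2816--2829.
\item Lee, J. H., Mehrotra, A. and Zampetakis, M. (2024). Efficient statistics with unknown truncation, polynomial time algorithms, beyond Gaussians. \emph{FOCS}. arXiv:2410.01656.
\item Liu, A. and Moitra, A. (2022). Learning GMMs with nearly optimal robustness guarantees. \emph{COLT}. arXiv:2104.09665.
\item Liu, H., Sridharan, D. N., Steurer, D. and Wiedmer, M. (2026). Fast algorithms for learning a Gaussian under halfspace truncation with optimal sample complexity. arXiv:2606.27298.
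\item Nagarajan, S. G. and Panageas, I. (2020). On the analysis of EM for truncated mixtures of two Gaussians. \emph{ALT}. arXiv:1902.06958.
\item Nelson, E. (1973). The free Markoff field. \emph{J. Funct. Anal.} 12, 211--227.
\item Nemirovski, A., Juditsky, A., Lan, G. and Shapiro, A. (2009). Robust stochastic approximation approach to stochastic programming. \emph{SIAM J. Optim.} 19, 1574--1609.
\item Rao, V., Lin, L. and Dunson, D. B. (2016). Data augmentation for models based on rejection sampling. \emph{Biometrika} 103, 319--335. arXiv:1406.6652.
\item Sudyanti, P. A. and Rao, V. (2018). Flexible mixture modeling on constrained spaces. arXiv:1809.09238.
\item Tai, W. M. and Aragam, B. (2023). Learning mixtures of Gaussians with censored data. \emph{ICML}. arXiv:2305.04127.
\end{list}

\end{document}
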